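\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oc}{\overline{c}_0}
\newcommand{\uv}{\underline{v}}
\newcommand{\uT}{\underline{T}}
\newcommand{\bx}{\mathbf{x}}

\title{The Cost of Global Optimality in Continuous Shortest Path Problems and Free Flight Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for continuous shortest path problems, such as flight planning in a wind field, say which resolution is sufficient for a given accuracy. We determine which resolution is necessary, and with it the order of the computational cost of each single instance.

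Let the wind in $\R^d$ have bounded derivatives up to order $k\ge2$, and let $M(h)$ be the number of grid cells of size $h$ visited by routes whose duration is within $h^k$ of the optimum. We give an adaptive graph algorithm that returns a route and a guaranteed enclosure of width $\eps$ for the globally minimal flight time in $\bigO(\sum M(h))$ operations, where the sum runs over dyadic $h$ between $\eps^{1/k}$ and $1$. Conversely, on every wind in the interior of the admissible class, every deterministic algorithm needs this order of wind evaluations. No logarithm is lost, and the optimum need not be unique or nondegenerate.

As a consequence, the cost is $\Theta(\eps^{-d/k})$ in the worst case. For almost every destination it is $\Theta(\eps^{-1/k})$ in every dimension, the same order as for evaluating the duration of one given route.
\end{abstract}

\section{Introduction}

A local optimizer can improve a flight route to high accuracy at little cost, but it cannot tell whether a better route passes on the other side of a weather system. Excluding this takes information about the wind away from the route. We ask how much information, and how much computation, is needed. The model is Zermelo's problem~\cite{Zermelo} of minimizing the travel time between two points at constant airspeed.

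Borndörfer, Danecker, and Weiser~\cite{BDW21} combine a shortest path search in a graph with continuous local optimization. In~\cite{BDW22} they consider graphs in the plane with vertex distance $h$ and straight arcs of length up to about $l$, and bound the excess flight time by $\bigO(l^2)$ if $h=\bigO(l^2)$. A tolerance $\eps$ then calls for the order of $\eps^{-3}$ arcs. They find that localization gains four orders of magnitude, and point to a posteriori estimators and to the design of optimal graphs as ways forward. Their localized bounds, however, refer to the unknown optimal route. The convergence of the second stage near a minimizer is analyzed, under further assumptions, in~\cite{BDW23}.

Another approach is to solve the Hamilton--Jacobi equation, for instance by fast marching~\cite{Tsitsiklis,Sethian}. For free flight in the plane, a first order error bound away from conjugate points is given in~\cite{BJW}, which corresponds to $\eps^{-2}$ nodes. For a single destination the computational domain can be restricted~\cite{CCV}. The strongest complexity bound of this kind known to us is due to Akian, Gaubert, and Liu~\cite{AGL}. Under assumptions on the convergence of the scheme and on the growth of the travel time around the optimal route, their multilevel method takes $\eps^{-(d+1)/2}$ operations, up to logarithms, in typical smooth cases in $\R^d$. All of these are upper bounds for particular methods.

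For Lipschitz functions of finitely many variables, more is known. Extending work of Hansen, Jaumard, and Lu~\cite{HJL}, Bachoc, Cesari, and Gerchinovitz~\cite{BCG} determine for each objective, up to a logarithmic factor, the number of evaluations needed to certify an $\eps$-optimum. Their result is the model for ours, but it does not apply here: the variable is a curve, and a wind evaluation gives partial information about all routes passing nearby.

We determine the cost of certified flight planning for each instance. It is governed by the \emph{detour} $\Delta(x)$, the time lost by having to pass through $x$. For twice differentiable winds, the setting of~\cite{BDW22}, the least possible number of wind evaluations and the total running time of our algorithm are both of order
\begin{equation}\label{eq:integral}
 I(\eps)=\int_{\{\Delta\le1\}}\frac{dx}{(\Delta(x)+\eps)^{d/2}} .
\end{equation}
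This is the number of cells in a mesh of local size $\sqrt{\Delta+\eps}$. In the plane it is at most of order $\eps^{-1}$, and for almost every destination it is of order $\eps^{-1/2}$ in any dimension. Theorem~\ref{th:main} gives the corresponding law for every order of smoothness $k\ge2$. The algorithm is told nothing about $\Delta$, whereas the lower bound applies even to an algorithm tailored to the wind at hand. This is instance optimality in the sense of~\cite{FLN}. The lower bound also shows that the exponent $(d+1)/2$ of~\cite{AGL} cannot be improved by any method whose guarantee rests on first derivatives alone.

The two bounds match because moving points backwards along optimal routes cannot bring them much closer together. For the lower bound, this prevents many near-optimal routes from sharing few evaluation points. For the upper bound, it shows that a cross section of the near-optimal region contains only a fraction $\bigO(h)$ of its cells, which pays for computing long curved arcs in $\bigO(1/h)$ operations each. Several ingredients are classical: the reduction to broken geodesics~\cite{Milnor}, the exchange argument behind Mather's graph theorem~\cite{Mather}, coarse-to-fine pruning by forward and backward costs~\cite{Raphael,AGL}, higher order bounds against clustering in branch and bound~\cite{DK}, and a counting argument of the kind used for well-separated pair decompositions~\cite{CK}.

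Section~\ref{sec:setting} introduces the model and states the main theorem, which is proved in Section~\ref{sec:bounds}. Section~\ref{sec:examples} evaluates it for typical and for worst instances.

\section{Certified flight planning: continuous \& discrete}\label{sec:setting}

We work in $\R^d$, $d\ge2$, with airspeed $1$ and a stationary wind. Fix an integer $k\ge2$ and $0<\oc<1$, and put $\uv=1-\oc$. All that is known about the wind in advance is that it belongs to
\[
 \W=\{w\in C^k(\R^d,\R^d)\mid \|w\|_\infty\le\oc,\ \|D^kw\|_\infty\le\mu^k\}.
\]
Let $R=|x_D-x_O|$ be the distance from origin to destination. A smaller unit of length and time decreases $\mu$ and increases $R$. Without loss of generality, we therefore assume $R\ge20$ and $0<\mu\le\mu_0$, where $\mu_0$ is a sufficiently small constant depending on $d,k,\oc$. Thus $R$ measures the flight in units on which the wind is nearly constant.

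The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,k,\oc$ and, in the lower bounds, on $\mu$ and the margin $\theta$ of Theorem~\ref{th:main}. Constants $C_R$ may also depend on $R$. None of them depends on $w$ or $\eps$. Balls $B(x,r)$ are closed.

\subsection{Continuous: routes and corridors}

For $|\omega|<1$ and $q\ne0$, let $F(\omega,q)$ be the positive solution $t$ of $|q/t-\omega|=1$, that is,
\[
 F(\omega,q)=\frac{-\omega^Tq+\sqrt{(\omega^Tq)^2+(1-|\omega|^2)|q|^2}}{1-|\omega|^2}.
\]
A route is a Lipschitz curve $\xi$, and its duration is $T(\xi)=\int F(w(\xi),\dot\xi)\,dt$. Unless stated otherwise, routes are parametrized by flight time in the wind $w$, so that $\uv\le|\dot\xi|\le2$. The minimal duration $T(x,y)$ of a route from $x$ to $y$ is attained, obeys the triangle inequality, and satisfies $|x-y|/2\le T(x,y)\le|x-y|/\uv$. We write
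\[
 T^*=T(x_O,x_D),\qquad u_O=T(x_O,\cdot),\qquad u_D=T(\cdot,x_D),\qquad \Delta=u_O+u_D-T^*\ge0 .
\]
Since $T^*\ge10$, every point has $u_O\ge5$ or $u_D\ge5$. Replacing $w$ by $-w$ reverses all routes, so statements about the origin have symmetric versions for the destination.

The \emph{corridor} $Z(\delta)=\{\Delta\le\delta\}$ is the union of all routes from $x_O$ to $x_D$ of duration at most $T^*+\delta$. A \emph{cell} of dyadic size $h\in\{1,\frac12,\frac14,\dots\}$ is a cube $h(z+[0,1]^d)$ with $z\in\mathbb Z^d$. Let $N(A,h)$ be the number of such cells that meet a set $A$. Up to constant factors, this is the cardinality of any maximal $ch$-separated subset of $A$. For $0<\eps\le1$ we define
\begin{equation}\label{eq:J}
 M(h)=N\big(Z(h^k),h\big),\qquad J(\eps)=\sum_{h\text{ dyadic},\ h^k\ge\eps}M(h).
\end{equation}
Each corridor in this sum contains an optimal route and lies in a ball of radius $CR$. Hence
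\begin{equation}\label{eq:range}
 cR/h\le M(h)\le C(R/h)^d,\qquad cR\,\eps^{-1/k}\le J(\eps)\le CR^d\eps^{-d/k}.
\end{equation}

\subsection{Discrete: wind evaluations}

An algorithm learns about the wind by evaluating it at adaptively chosen points. We count evaluations, real arithmetic operations, square roots, and comparisons at unit cost. Our algorithm uses only point values. The lower bounds remain true if an evaluation returns all available derivatives.

\begin{definition}
A deterministic algorithm is \emph{certified} if, for every $w\in\W$ and $0<\eps\le1$, it returns a route $\xi$ from $x_O$ to $x_D$ and a number $\uT$ with
\[
 \uT\le T^*\le T(\xi)\le\uT+\eps .
\]
\end{definition}

\begin{theorem}\label{th:main}
Let $0<\eps\le1$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] There is a certified algorithm that uses at most $CR^{d+2}(J(\eps)+R^d)$ evaluations on every $w\in\W$. For $k=2$ the same bound holds for its total number of operations. For $k>2$ it does so after adding a constant $C_R$.
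\item[(ii)] On every $w\in(1-\theta)\W$, every certified algorithm uses at least $cJ(\eps)-CR^d$ evaluations.
\item[(iii)] Let $k=2$, and consider a deterministic algorithm that only returns a route with $T(\xi)\le T^*+\eps$ for every wind in $\W$. On every $w\in(1-\theta)\W$ it uses at least $cR^{-3/2}J(\eps)-CR^d$ evaluations.
\end{enumerate}
\end{theorem}

By~\eqref{eq:range}, the additive terms become negligible as $\eps\to0$, uniformly in $w$. For fixed $R$ and $\theta$, the optimal cost of each instance is therefore $\Theta(J(\eps))$. The margin $\theta$ says that the a priori bounds on the wind are not attained. The same kind of assumption is made in~\cite{BCG}.

\section{Complexity bounds}\label{sec:bounds}

\subsection{Geometry of near-optimal routes}

Over short distances the problem is well conditioned and can be solved by a local method. Put $e(x,y)=\frac12T(x,y)^2$ and $\ell=\uv^2/16$. Subscripts $x$ and $y$ denote gradients in the first and second argument.

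\begin{lemma}\label{lem:local}
For pairs of points at distance at most $20$ the following holds.
\begin{enumerate}
\item[(a)] The optimal route $\gamma$ from $x$ to $y\ne x$ is unique. It solves an equation $\ddot\gamma=\Gamma(\gamma,\dot\gamma)$, where $\Gamma$ is $C^1$ with $|\Gamma|+|D\Gamma|\le C\mu$ for speeds up to $2$. For fixed $x$, the initial velocity and $T_x(x,y)$ are $C$-Lipschitz functions of each other. For fixed $y$, so are the final velocity and $T_y(x,y)$.
\item[(b)] The gradient of $e$ is $C$-Lipschitz, and
\begin{equation}\label{eq:twist}
 |y-y'|\le C\big(|x-x'|+|e_x(x,y)-e_x(x',y')|\big).
\end{equation}
\item[(c)] Where $|x-y|\ge\ell$, the derivatives of $e$ and $T$ up to order $k$ are bounded by $C$. For such $x,y$ and any $h\le1$, one can compute in $C/h$ operations a piecewise polynomial route $\xi$ from $x$ to $y$ and a number $\hat T$ such that both $T(\xi)$ and $\hat T$ are within $Ch^k$ of $T(x,y)$.
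\end{enumerate}
\end{lemma}

The proof uses standard arguments for ordinary differential equations and is given in the appendix.

We will often use the following fact. Suppose that $f\ge0$ has a $C$-Lipschitz gradient on $B(z,c)$, and that $f(z)\le Cs^2$ with $0\le s\le c$. Then
\begin{equation}\label{eq:nonneg}
 |\nabla f(z)|\le Cs\qquad\text{and}\qquad f\le Cs^2\ \text{ on }B(z,s).
\end{equation}
The first bound follows by taking a step of length $s$ against the gradient, and the second by Taylor's formula. We apply this to two near-optimal routes that come close to each other and could exchange their continuations.

\begin{lemma}\label{lem:exchange}
Let $f_1,f_2,g_1,g_2$ have $C$-Lipschitz gradients on $B(z_1,2c)$, with $f_i+g_j\ge0$ for all $i,j$. If $|z_1-z_2|\le s\le c$ and $(f_i+g_i)(z_i)\le s^2$ for $i=1,2$, then $|\nabla g_1(z_1)-\nabla g_2(z_2)|\le Cs$.
\end{lemma}

\begin{proof}
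By~\eqref{eq:nonneg} at $z_2$, we have $(f_2+g_2)(z_1)\le Cs^2$. Since $f_2+g_1\ge0$,
\[
 (f_1+g_2)(z_1)\le(f_1+g_1)(z_1)+(f_2+g_2)(z_1)\le Cs^2 .
\]
By~\eqref{eq:nonneg} at $z_1$, the gradients of $f_1+g_1$ and $f_1+g_2$ at $z_1$ have norm at most $Cs$. Subtract them and use the Lipschitz continuity of $\nabla g_2$.
\end{proof}

For each $x$ with $u_O(x)\ge5$, fix an optimal route from $x_O$ to $x$. For $0\le t\le3$, let $\pi_t(x)$ be its position $t$ time units before arrival. Then
\begin{equation}\label{eq:retract}
 u_O(\pi_t(x))=u_O(x)-t,\qquad \Delta(\pi_t(x))\le\Delta(x).
\end{equation}
The map $\pi_t$ is in general discontinuous, but it has a Lipschitz inverse. Let $Z^\circ(\delta)$ be the part of $Z(\delta)$ on which $u_O\ge1$ and $u_D\ge1$.

\begin{lemma}\label{lem:corridor}
Let $h$ be dyadic and $0\le\delta\le1$.
\begin{enumerate}
\item[(a)] For $1\le t\le2$ and $u_O(x_1),u_O(x_2)\ge5$, we have $|x_1-x_2|\le C|\pi_t(x_1)-\pi_t(x_2)|$.
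\item[(b)] For $t_0\in\R$ and $\beta\ge\max\{h,\delta\}$,
\[
 N\big(Z(\delta)\cap\{|u_O-t_0|\le\beta\},h\big)\le C\beta\,N(Z(\delta),h).
\]
\item[(c)] $N(Z(\delta),h)\le CN(Z^\circ(\delta),h)$.
\item[(d)] If $s\le c$ and $x\in Z^\circ(s^2)$, then $B(x,s)\subset Z(Cs^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z_i=\pi_t(x_i)$, $y_i=\pi_{t+1}(x_i)$, and $s=|z_1-z_2|$. Since $|x_1-x_2|\le s+8$, we may assume $s\le c$. Put
\[
 f_i=u_O(y_i)+T(y_i,\cdot),\qquad g_i=T(\cdot,x_i)-u_O(x_i).
\]
The triangle inequality gives $f_i\ge u_O\ge-g_j$, and $(f_i+g_i)(z_i)=0$. By Lemmas~\ref{lem:local}(c) and~\ref{lem:exchange}, $|T_x(z_1,x_1)-T_x(z_2,x_2)|\le Cs$. Since $e_x(z_i,x_i)=t\,T_x(z_i,x_i)$, the claim follows from~\eqref{eq:twist}.

(b) Consider first a set $A=Z(\delta)\cap\{u_O\ge5,\ |u_O-t_1|\le h\}$, and let $X$ be a maximal $h$-separated subset of it. Let $t$ run through the numbers $1+3jh$, $j\in\mathbb Z$, that lie in $[1,2]$. There are at least $1/(3h)$ of them. By~\eqref{eq:retract}, all points $\pi_t(x)$ with $x\in X$ lie in $Z(\delta)$. They are $ch$-separated. For equal $t$ this follows from~(a). For different $t$, the values of the Lipschitz function $u_O$ differ by at least $h$. Hence $N(A,h)\le C|X|\le Ch\,N(Z(\delta),h)$.

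The part of the set in~(b) where $u_O\ge5$ is covered by $C\beta/h$ such sets $A$. On the remaining part, $u_D\ge5$ and $|u_D-(T^*-t_0)|\le2\beta$, so the symmetric argument applies.

(c) Let $x\in Z(\delta)$ with $u_D(x)<1$. Then $u_O(\pi_2(x))\ge7$ and $u_D(\pi_2(x))\ge T^*-u_O(x)+2\ge1$. Thus $\pi_2$ maps these points into $Z^\circ(\delta)$, and by~(a) it maps $h$-separated sets to $ch$-separated sets. The case $u_O(x)<1$ is symmetric.

(d) On a fastest route from $x_O$ to $x_D$ through $x$, let $y$ and $y'$ be the positions one time unit before and after $x$. The function $f=u_O(y)+T(y,\cdot)+T(\cdot,y')+u_D(y')-T^*$ satisfies $f\ge\Delta\ge0$ and $f(x)=\Delta(x)$. Apply~\eqref{eq:nonneg}.
\end{proof}

\subsection{Necessary resolution}

Throughout this subsection, $w\in(1-\theta)\W$. Flight times in another wind $\tilde w$ are marked by a tilde.

\begin{definition}
A finite set $S\subset\R^d$ is an \emph{$\eps$-certificate} for $w$ if $\tilde T^*\ge T^*-\eps$ for every $\tilde w\in\W$ that coincides with $w$ in a neighborhood of $S$.
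\end{definition}

The evaluation points of a certified algorithm form an $\eps$-certificate. Indeed, the algorithm returns the same $\uT$ for $\tilde w$ as for $w$, so $\tilde T^*\ge\uT\ge T^*-\eps$.

We will show that a certificate must resolve the corridor $Z(h^k)$ at scale $h$, for each $h$. To add up the contributions of different scales, we count only those points that have a neighbor at about the given distance:
\[
 S_r=\{a\in S\mid r\le|a-b|\le20r\text{ for some }b\in S\}.
\]

\begin{lemma}\label{lem:scales}
Every finite set $S$ satisfies $\sum_{r\text{ dyadic}}N(S_r,r)\le C|S|$.
\end{lemma}

\begin{proof}
For $r\in2^{\mathbb Z}$, choose maximal $r$-separated sets $Y_r\subset S$ with $Y_{2r}\subset Y_r$, proceeding from large to small $r$. Let $a\in S_r$, with a partner $b$. There are $a',b'\in Y_{r/4}$ within $r/4$ of $a,b$. They are distinct and less than $32r$ apart, so at least one of them is not in $Y_{32r}$. Thus $S_r$ lies within distance $21r$ of $Y_{r/4}\setminus Y_{32r}$, and
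\[
 N(S_r,r)\le C\big(|Y_{r/4}|-|Y_{32r}|\big).
\]
These differences sum to at most $7|S|$.
\end{proof}

Wherever evaluations are missing, a tailwind can be hidden. Its effect is quantified as follows. There is $c_1>0$, depending only on $\oc$, such that
\begin{equation}\label{eq:tail}
 F(\omega+\sigma q,q')\le F(\omega,q')-\sigma/8
\end{equation}
whenever $|\omega|\le\oc$, $\frac12\le F(\omega,q')\le2$, $|q-q'|\le c_1$, and $0\le\sigma\le c_1$. To see this, let $t=F(\omega,q')$. The definition of $F$ gives $F(\omega+\sigma q',q')=t/(1+\sigma t)\le t-\sigma/6$, and replacing $\sigma q'$ by $\sigma q$ changes the value by at most $C\sigma c_1$.

Fix a smooth function $0\le\psi\le1$ that is supported in $B(0,1)$ and equals $1$ on $B(0,\frac12)$. The next result implies Theorem~\ref{th:main}(ii).

\begin{theorem}\label{th:lower}
Every $\eps$-certificate $S$ for $w$ satisfies $|S|\ge cJ(\eps)-CR^d$.
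\end{theorem}

\begin{proof}
Let $r_0$ be a small constant and $K$ a large power of two, chosen below. Fix a dyadic $h$ with $h^k\ge\eps$ and $r:=Kh\le r_0$. We claim that
\begin{equation}\label{eq:onescale}
 M(h)\le CN(S_r,r).
\end{equation}
By~\eqref{eq:range}, the terms with $h>r_0/K$ contribute at most $CR^d$ to $J(\eps)$. The theorem therefore follows from~\eqref{eq:onescale} and Lemma~\ref{lem:scales}.

Choose times $t_1,\dots,t_m\in[1,2]$ at spacing $40r/\uv$, with $m\ge c/r$. Consider a point $x\in Z(h^k)$ with $u_O(x)\ge5$, and call an index $j$ \emph{covered} for $x$ if $z_j=\pi_{t_j}(x)$ is within $10r$ of $S_r$. We first show that at least half of the indices are covered.

Let $\xi$ be the fixed optimal route to $x$, followed by an optimal route to $x_D$, so that $T(\xi)\le T^*+h^k$. Let $\gamma$ be its piece from $\pi_3(x)$ to $x$. By Lemma~\ref{lem:local}(a), the velocity on $\gamma$ stays within $C\mu\le\min\{c_1,\uv/2\}$ of its initial value $q$. In particular, the points $z_j$ are at least $20r$ apart.

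If $j$ is not covered, then any two points of $S\cap B(z_j,10r)$ are less than $r$ apart. Take the first point $z_j'$ of $\gamma$ after $z_j$ with $|z_j'-z_j|=5r$. The balls $B(z_j,2r)$ and $B(z_j',2r)$ cannot both meet $S$. Let $y_j$ be the center of one that does not, and define
\[
 \tilde w=w+\kappa r^k\sum_{j\text{ not covered}}\psi\Big(\frac{\cdot-y_j}{r}\Big)\,q .
\]
The summands have disjoint supports. For a sufficiently small constant $\kappa>0$, depending on $\theta$ and $\mu$ but not on $K$, we have $\tilde w\in\W$. Moreover, $\tilde w=w$ near $S$.

The route $\xi$ can be in $B(y_j,r)$ only within time $r/\uv+h^k\le Cr$ of its passage through $y_j$, since otherwise a shortcut would beat $T^*$. For small $r_0$ it therefore meets the perturbation only along $\gamma$, where~\eqref{eq:tail} applies. It spends at least time $r/4$ in each ball $B(y_j,r/2)$. If more than $m/2$ indices were not covered, we would get
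\[
 \tilde T^*\le T(\xi)-\frac m2\cdot\frac r4\cdot\frac{\kappa r^k}{8}\le T^*+h^k-c\kappa K^kh^k .
\]
We choose $K$ with $c\kappa K^k>2$. Then $\tilde T^*<T^*-\eps$, which contradicts the assumption on $S$.

Now let $X$ be a maximal $r$-separated subset of $Z(h^k)\cap\{u_O\ge5\}$. By averaging, some index $j$ is covered for at least half of the points $x\in X$. Their images $\pi_{t_j}(x)$ lie within $10r$ of $S_r$, and they are $cr$-separated by Lemma~\ref{lem:corridor}(a). Hence $|X|\le CN(S_r,r)$, and
\[
 N\big(Z(h^k)\cap\{u_O\ge5\},h\big)\le CK^d|X|\le CN(S_r,r).
\]
The symmetric bound for $u_D\ge5$ completes the proof of~\eqref{eq:onescale}.
\end{proof}

For $k=2$, finding a good route is already as hard as enclosing the optimal value. The reason is that a hidden wind shear displaces the optimal route.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
By~\eqref{eq:range} we may assume $\eps\le\frac12$. Let $S$ be the set of evaluation points and $\xi$ the returned route. Then $\xi$ is $\eps$-optimal for every $\tilde w\in\W$ that coincides with $w$ near $S$, and so is each piece of $\xi$ between its own endpoints.

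Let $S'$ consist of $CR^{3/2}\eps^{-1/2}$ points along $\xi$ at spacing at most $c\sqrt{\eps/R}$. If $\tilde w\in\W$ coincides with $w$ near $S\cup S'$, Taylor's formula gives $|\tilde T(\xi)-T(\xi)|\le\eps$, and hence $\tilde T^*\ge T^*-2\eps$. So $S\cup S'$ is a $2\eps$-certificate. Since $M(h/2)\le2^dM(h)$, we have $J(\eps)\le CJ(2\eps)$, and Theorem~\ref{th:lower} yields
\[
 |S|+CR^{3/2}\eps^{-1/2}\ge cJ(\eps)-CR^d .
\]
It thus suffices to prove $|S|+1\ge c\eps^{-1/2}$.

Let $\xi_1$ be the initial piece of $\xi$ of duration $4$, and $y$ its endpoint. Let $\gamma$ be the optimal route from $x_O$ to $y$, which has duration at least $4-\eps$. Choose orthonormal coordinates whose first axis is parallel to $q=\dot\gamma(0)$. By Lemma~\ref{lem:local}(a), $\gamma$ is a graph over this axis with bounded first and second derivatives. Let $\varphi$ describe its second coordinate, and put $\phi(z)=z_2-\varphi(z_1)$.

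Set $r=c/(|S|+1)$ with $c$ small. There are at least $c/r$ disjoint balls $B(y_j,2r)$ that are centered on $\gamma([\frac32,2])$ and miss $S$. Define
\[
 \tilde w=w+\kappa r\,\phi\sum_j\psi\Big(\frac{\cdot-y_j}{r}\Big)\,q .
\]
Since $|\phi|\le Cr$ on the supports, $\tilde w\in\W$ for a small constant $\kappa$.

Displace $\gamma(t)$ by $s\,b(t)$ along the second axis, where $0<s\le r/4$ and $b\ge0$ is a fixed smooth function that is supported in $[\frac12,3]$ and equals $1$ on $[1,\frac52]$. In the wind $w$ this costs at most $Cs^2$, because the first variation vanishes. On the displaced route $\phi=sb$, so by~\eqref{eq:tail} the change to $\tilde w$ gains at least $crs$. Taking $s$ to be a small multiple of $r$ gives
\begin{equation}\label{eq:shear}
 \tilde T(x_O,y)\le T(x_O,y)-cr^2 .
\end{equation}

Next, let $z$ be a point of $\xi_1$ in one of the supports. The function $T(\cdot,z)+T(z,y)-T(\cdot,y)$ is nonnegative, and at most $\eps$ at $x_O$. By~\eqref{eq:nonneg}, $|T_x(x_O,z)-T_x(x_O,y)|\le C\sqrt\eps$. The point $z'=\gamma(T(x_O,z))$ satisfies $T(x_O,z')=T(x_O,z)$ and $T_x(x_O,z')=T_x(x_O,y)$. So~\eqref{eq:twist} gives $|z-z'|\le C\sqrt\eps$, and therefore $|\phi(z)|\le C\sqrt\eps$. It follows that
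\[
 \tilde T(\xi_1)\ge T(x_O,y)-Cr\sqrt\eps .
\]
As $\xi_1$ is $\eps$-optimal for $\tilde w$, comparison with~\eqref{eq:shear} gives $cr^2\le\eps+Cr\sqrt\eps$. Hence $r\le C\sqrt\eps$, as required.
\end{proof}

\subsection{A posteriori error in layered graphs}

In~\cite{BDW22}, straight arcs must be short in order to follow a curved route, and short arcs turn the rounding of vertices into an angular error of order $h/l$. We avoid both effects by using arcs of length about one that are themselves locally optimized.

Let $n=\lceil R/\uv\rceil$ and $\tau=T^*/n$, so that $\uv/4\le\tau\le1$. The algorithm knows $n$, but not $\tau$. A \emph{chain} is a sequence $\bx=(x_0,\dots,x_n)$ of points with $x_0=x_O$ and $x_n=x_D$. With $T_i=T(x_{i-1},x_i)$, its energy is
\begin{equation}\label{eq:energy}
 E(\bx)=\sum_{i=1}^ne(x_{i-1},x_i)=\frac{n\tau^2}{2}+\frac12\sum_{i=1}^n(T_i-\tau)^2+\tau\Big(\sum_{i=1}^nT_i-T^*\Big).
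\end{equation}
The last two terms are nonnegative. So the minimum is $E^*=n\tau^2/2$, and it is attained exactly by the chains that divide an optimal route into pieces of equal duration. We call these chains \emph{optimal}, and we call $\bx$ a \emph{$\delta$-chain} if $E(\bx)\le E^*+\delta$.

\begin{lemma}\label{lem:chains}
Let $\bx,\bx'$ be $\delta$-chains with $\delta\le1$, and let $1\le i\le n-1$. Then
\[
 \Delta(x_i)\le\delta/\tau,\qquad |u_O(x_i)-i\tau|\le C\sqrt{n\delta},\qquad |x_{i+1}-x'_{i+1}|\le C\big(|x_i-x_i'|+\sqrt\delta\,\big).
\]
\end{lemma}

\begin{proof}
Both $\Delta(x_i)$ and $\sum_{j\le i}T_j-u_O(x_i)$ lie between $0$ and $\sum_jT_j-T^*$, which is at most $\delta/\tau$ by~\eqref{eq:energy}. Moreover, $|\sum_{j\le i}T_j-i\tau|\le\sqrt{2n\delta}$ by~\eqref{eq:energy} and the Cauchy--Schwarz inequality. This proves the first two claims.

Let $s=|x_i-x_i'|+\sqrt\delta$. Consecutive points of either chain are at most $2(1+\sqrt2)$ apart, so we may assume $s\le1$. Let $f_1(z)$ be the energy of $(x_0,\dots,x_{i-1},z)$ minus $E^*$, and $g_1(z)$ the energy of $(z,x_{i+1},\dots,x_n)$. Define $f_2,g_2$ in the same way from $\bx'$. Each of the four sums in Lemma~\ref{lem:exchange} is the excess energy of a chain, and hence nonnegative. Together with Lemma~\ref{lem:local}(b), that lemma gives $|e_x(x_i,x_{i+1})-e_x(x_i',x_{i+1}')|\le Cs$. Now apply~\eqref{eq:twist}.
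\end{proof}

\begin{definition}
A \emph{layered graph} of size $h$ has layers $0,\dots,n$. The first and last layer consist of the single vertices $\{x_O\}$ and $\{x_D\}$. The vertices of the other layers are cells of size $h$, and arcs lead from each layer to the next. A chain \emph{follows} a path $P=(Q_0,\dots,Q_n)$ if $x_i\in Q_i$ for all $i$. The graph is \emph{admissible} if every optimal chain follows some path, and if $\ell\le|x-y|\le3$ on $Q\times Q'$ for every arc $(Q,Q')$.
\end{definition}

For each arc of an admissible graph, we compute $e$ by Lemma~\ref{lem:local}(c) on a tensor grid in $Q\times Q'$ with $k$ points per coordinate. Interpolation gives a polynomial $\hat e$ with $|\hat e-e|\le Ch^k$ on $Q\times Q'$, at a cost of $C/h$ operations.

To each path $P$ we assign a chain $\bx_P$ that follows it, and the value $\hat E(P)$ obtained by summing the polynomials $\hat e$ along $\bx_P$. For $k=2$, the chain $\bx_P$ consists of the centers of the cells. For $k>2$, it minimizes this sum over $Q_0\times\dots\times Q_n$ up to an error $2h^k$. With $\eta=C_0nh^k$ and a suitable constant $C_0$, we then have
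\begin{equation}\label{eq:model}
 |\hat E(P)-E(\bx_P)|\le\eta,\qquad\text{and}\qquad \hat E(P)\le E^*+\eta\ \text{ if an optimal chain follows }P .
\end{equation}
Only the second bound for $k=2$ needs an argument. The gradient of $E$ with respect to $x_1,\dots,x_{n-1}$ vanishes at an optimal chain, so moving these points to the cell centers increases $E$ by at most $Cnh^2$.

Let $\hat E^*=\min_P\hat E(P)$, and call a path \emph{competitive} if $\hat E(P)\le\hat E^*+2\eta$. This notion involves computed quantities only.

\begin{theorem}\label{th:post}
In an admissible graph, every path followed by an optimal chain is competitive, and $\bx_P$ is a $4\eta$-chain for every competitive path $P$. From a path attaining $\hat E^*$, one obtains in $Cn/h$ operations a route $\xi$ and a number $\uT$ with
\begin{equation}\label{eq:post}
 \uT\le T^*\le T(\xi)\le\uT+C_1nh^k ,
\end{equation}
where $C_1$ depends only on $d,k,\oc$.
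\end{theorem}

\begin{proof}
By~\eqref{eq:model}, $|\hat E^*-E^*|\le\eta$. A second application of~\eqref{eq:model} gives the first two claims. For a minimizing path $P$, the chain $\bx_P$ thus satisfies $0\le\sum T_i-T^*\le4\eta/\tau$. Join its consecutive points by Lemma~\ref{lem:local}(c). The resulting route has $T(\xi)\le\sum T_i+Cnh^k$, and the computed times satisfy $|\sum\hat T_i-\sum T_i|\le Cnh^k$. Take $\uT=\sum\hat T_i-Cnh^k$ with a sufficiently large constant.
\end{proof}

\subsection{Adaptive refinement}

We enlarge $C_1$ so that $C_1\ge16C_0/\uv$ and $C_1\ge(\sqrt d/\ell)^k$. Let $\Lambda$ be the smallest power of two with $\Lambda^k\ge C_1n$, and note that $\Lambda\le C\sqrt n$. The algorithm is as follows.

\begin{enumerate}
\item Set $h=1/\Lambda$. Let each inner layer consist of all cells meeting $B(x_O,2n)$. Join two vertices in consecutive layers if they contain points at a distance in $[4\ell,2]$.
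\item Compute the polynomials $\hat e$, a path attaining $\hat E^*$, and the set of arcs on competitive paths.
\item If $(\Lambda h)^k\le\eps$, return $\xi$ and $\uT$ from Theorem~\ref{th:post}.
\item Keep only the vertices and arcs on competitive paths. Replace each cell by its $2^d$ children, and each arc by all arcs between the corresponding children, leaving $\{x_O\}$ and $\{x_D\}$ undivided. Halve $h$ and go to step 2.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
An optimal chain lies in $B(x_O,2n)$, and its consecutive points have distances in $[\uv\tau,2\tau]\subset[4\ell,2]$. The initial cells have diameter at most $\ell$, so the initial graph is admissible. By Theorem~\ref{th:post}, step 4 preserves admissibility, and by~\eqref{eq:post} the algorithm is certified.

The initial graph has at most $Cn(n\Lambda)^d\Lambda^d$ arcs, each costing $C\Lambda$ operations. Its polynomials therefore cost at most $Cn^{2d+2}$.

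Consider an execution of step 4 at size $h$, and put $H=\Lambda h$. Then $H$ is dyadic and $H^k>\eps$. Let $\delta=4\eta$, so that $\delta/\tau\le H^k\le1$ and $\delta\le Cnh^2$. Every kept arc contains two consecutive points of a $\delta$-chain. By Lemma~\ref{lem:chains}, every kept cell in an inner layer $i$ meets
\[
 Z(\delta/\tau)\cap\{|u_O-i\tau|\le Cnh\}.
\]
By Lemma~\ref{lem:corridor}(b), the number of kept cells in this layer is at most
\begin{equation}\label{eq:layer}
 Cnh\,N(Z(H^k),h)\le Cnh\,\Lambda^dM(H)\le Cn^{1+d/2}\,h\,M(H).
\end{equation}
By the last claim of Lemma~\ref{lem:chains}, the heads of all kept arcs that leave one such cell meet a common ball of radius $C\sqrt n\,h$. So there are at most $Cn^{d/2}$ of them. The number of kept arcs leaving $\{x_O\}$ is bounded by~\eqref{eq:layer}. The refined graph thus has at most $Cn^{d+2}hM(H)$ arcs, and its polynomials cost at most $Cn^{d+2}M(H)$.

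Summing over all executions of step 4 gives $Cn^{d+2}J(\eps)$. The cost of step 3 is dominated by that of the last graph, which has at least $n$ arcs. Since $n\le CR$, this proves the bound on the evaluations, and on all operations other than the search for the minimizing and the competitive paths.

For $k=2$, the value $\hat E(P)$ is a sum of arc weights. One forward and one backward pass through the layers give, for each arc, the least value of a path through it. The search therefore takes time linear in the number of arcs.

For $k>2$, we enumerate the paths. The initial graph has at most $C_R$ of them. By~\eqref{eq:layer} and the degree bound, the graph refined from size $h$ has at most $C_RhM(H)$. Each path requires the approximate minimization over a box of a polynomial of bounded degree in $d(n-1)$ variables. Whether such a polynomial takes a value at most $\lambda$ on a given box can be decided in $C_R$ operations. This holds because the existential theory of the reals can be decided with a number of operations that depends only on the number and degrees of the polynomials and on the number of variables~\cite{BPR}.

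On the box, the polynomial is bounded by $C_R$, and hence its gradient is bounded by $C_R/h$. We bisect in $\lambda$ until a feasible value within $h^k$ of the minimum is found. Then we repeatedly halve the box, keeping a half on which a value at most $\lambda$ is taken, until the polynomial varies by at most $h^k$ on it. This yields $\bx_P$ in $C_R\log(2/h)$ operations. The search in the refined graph thus costs at most
\[
 C_R\,h\log(2/h)\,M(H).
\]
This is at most $M(H)$ once $h$ is below a threshold depending on $R$. By~\eqref{eq:range}, the sizes above the threshold contribute at most $C_R$. All searches together cost at most $J(\eps)+C_R$.
\end{proof}

\section{Examples}\label{sec:examples}

It remains to evaluate $J$. We first confirm the integral form announced in the introduction, and then show that both ends of the range~\eqref{eq:range} occur.

\subsection{Twice differentiable winds}

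\begin{theorem}
For $k=2$, the integral~\eqref{eq:integral} satisfies $cI(\eps)\le J(\eps)\le C(I(\eps)+R^d)$.
\end{theorem}

\begin{proof}
Let $V(h)=h^{-d}\operatorname{vol}Z(h^2)$. For $x\in Z(1)$, the sum of $h^{-d}$ over all dyadic $h$ with $h^2\ge\max\{\Delta(x),\eps\}$ is comparable to $(\Delta(x)+\eps)^{-d/2}$. Hence $\sum_{h^2\ge\eps}V(h)$ is comparable to $I(\eps)$. Clearly $V(h)\le M(h)$. Conversely, parts (c) and (d) of Lemma~\ref{lem:corridor} give $M(h)\le CV(Kh)$ for a constant power of two $K$ and all $h\le1/K$. The remaining terms of $J$ sum to at most $CR^d$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:lower} uses second derivatives only through Lemmas~\ref{lem:local} and~\ref{lem:corridor}, which are applied to $w$ and never to $\tilde w$. It therefore remains valid for the class $\W$ with $k=1$, provided that the given wind $w\in(1-\theta)\W$ is $C^2$ with $\|D^2w\|_\infty\le\mu^2$. By Lemma~\ref{lem:corridor}(d), $Z(h)$ contains a tube of radius $c\sqrt h$ around the middle part of an optimal route, so that $M(h)\ge ch^{-(d+1)/2}$. An algorithm that is certified for $k=1$ thus needs the order of $\eps^{-(d+1)/2}$ evaluations, even in still air. This is the exponent obtained in~\cite{AGL}.
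\end{remark}

\subsection{Typical and worst instances}

\begin{theorem}
Fix $w\in\W$ and $x_O$. For almost every destination $x_D$ with $R\ge20$, we have $J(\eps)=\Theta(\eps^{-1/k})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
At each point $y$ with $u_O(y)\ge5$, the function $u_O$ is touched from above by $u_O(\pi_1(y))+T(\pi_1(y),\cdot)$. These functions have uniformly bounded second derivatives on $B(y,c)$, so $u_O$ is locally semiconcave on $\{u_O>5\}$. By Alexandrov's theorem it has a second order expansion almost everywhere on this set~\cite{CS}. For almost every $x_D$ there is thus a quadratic polynomial $g$ with $g\le u_O$ near $x_D$ and $g(x_D)=T^*$. In the rest of the proof, implied constants depend on the instance.

Let $x\in Z^\circ(\delta)$ with $\delta$ small. Take an optimal route from $x$ to $x_D$, and let $z$ be its position one time unit before arrival. The function
\[
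 u_O(x)+T(x,z)+T(z,\cdot)-g
\]
is nonnegative near $x_D$ and takes the value $\Delta(x)\le\delta$ there. By~\eqref{eq:nonneg}, $T_y(z,x_D)=\nabla g(x_D)+\bigO(\sqrt\delta)$. The same argument applies with $\delta=0$ to an optimal route $\xi_C$ from $x_O$ to $x_D$. By Lemma~\ref{lem:local}(a), the arrival velocities of the two routes differ by $\bigO(\sqrt\delta)$, and both routes solve the same differential equation. Gronwall's lemma, applied backwards over the time $u_D(x)\le T^*$, shows that $x$ is within $\bigO(\sqrt\delta)$ of $\xi_C$.

For $\delta=h^k\le h^2$, the set $Z^\circ(\delta)$ therefore meets $\bigO(1/h)$ cells. By Lemma~\ref{lem:corridor}(c), $M(h)=\bigO(1/h)$. Summation gives the upper bound, and~\eqref{eq:range} gives the lower bound.
\end{proof}

At the other extreme, the wind can act as a perfect lens.

\begin{example}
We first take $x_O=0$ and $x_D=\nu=(1,0,\dots,0)^T$, and rescale afterwards. Let $\chi(x_1)$ be smooth and nonincreasing, equal to $1$ for $x_1\le\frac13$ and to $0$ for $x_1\ge\frac23$. Put $U=\chi|x|+(1-\chi)(1-|x-\nu|)$. Then $U(0)=0$, $U(\nu)=1$, and away from these two points
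\[
 \nabla U=\chi\frac{x}{|x|}+(1-\chi)\frac{\nu-x}{|\nu-x|}+\chi'\,\big(|x|+|x-\nu|-1\big)\,\nu .
\]
Outside the slab $\frac13<x_1<\frac23$ we have $|\nabla U|=1$. Inside it, at a small distance $\rho\le\rho_1$ from the axis, the last term slightly reduces the positive first component of a convex combination of unit vectors. Hence $1-C\rho^2\le|\nabla U|\le1$ there.

Let $0\le\zeta\le1$ be a smooth cutoff that equals $1$ for $\rho\le\rho_2$ and $0$ for $\rho\ge2\rho_2$, where $\rho_2$ is much smaller than $\rho_1$. The wind
\[
 w=\zeta\,(1-|\nabla U|)\,\frac{\nabla U}{|\nabla U|^2},
\]
extended by zero, is smooth and compactly supported, with $|w|\le C\rho_2^2$.

For $\rho\le\rho_1$ we have $|\nabla U|+w^T\nabla U\le1$. So $U$ grows at rate at most one along any route in this cylinder, and such a route from $0$ to $\nu$ takes time at least $1$. A route that leaves the cylinder takes time at least $\sqrt{1+4\rho_1^2}/(1+C\rho_2^2)>1$. Where $\zeta=1$, the field $\nabla U/|\nabla U|^2=w+\nabla U/|\nabla U|$ is a feasible ground velocity. Its integral curves near the axis leave $0$ radially, cross the slab, and enter $\nu$ radially, in total time exactly $1$. Thus $Z(0)$ has interior points.

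Now move the destination to $R\nu$ and use the wind $w(\cdot/R)$, which lies in $\frac12\W$ for small $\rho_2$ and large $R$. Then $\operatorname{vol}Z(0)\ge cR^d$, and hence $J(\eps)\ge cR^d\eps^{-d/k}$. By Theorem~\ref{th:main} and~\eqref{eq:range}, the worst-case cost of certified flight planning is $\Theta(\eps^{-d/k})$ for every sufficiently large $R$.
\end{example}

\section{Conclusion}

The cost of a guaranteed solution of Zermelo's problem is the number of cells needed to cover its near-optimal corridors, summed over all scales. One adaptive graph algorithm attains this order on every instance, including those with conjugate points or a continuum of optimal routes, and no deterministic method has a smaller order on any wind in the interior of the class. For twice differentiable winds, the optimal local resolution is $\sqrt{\Delta+\eps}$, and the discrete part of the algorithm consists of ordinary shortest path computations. This determines, in order of magnitude, how much can be gained from the localization and the a posteriori information proposed in~\cite{BDW22}.

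The results have some limits. The constants have not been optimized, and the algorithm has not been tested numerically. The upper and lower bounds differ by a power of $R$, and for $k>2$ our bound on the additive constant $C_R$ is at least exponential in $R$. Time-dependent winds, and randomized algorithms that are allowed to fail with small probability, are not covered.

\appendix
\section{Supplementary material}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The Landau--Kolmogorov interpolation inequality gives $\|D^jw\|_\infty\le C\mu^j$ for $1\le j\le k$. Let $L(x,q)=\frac12F(w(x),q)^2$. Since $F(\omega,\cdot)$ is the gauge of the unit ball centered at $\omega$, the Legendre transform of $L$ is $\mathcal H(x,p)=\frac12(|p|+w(x)^Tp)^2$. With $\nu=p/|p|$,
\[
 \mathcal H_{pp}=(\nu+w)(\nu+w)^T+(1+w^T\nu)(\mathrm{Id}-\nu\nu^T).
\]
As $1+w^T\nu\ge\uv$, the eigenvalues of $\mathcal H_{pp}$, and hence those of $L_{qq}$, lie in $[c,C]$. The maps $L_q(x,\cdot)$ and $\mathcal H_p(x,\cdot)$ are inverse to each other. For bounded $q$ and $p$, they are $C$-Lipschitz in both arguments.

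In this proof, curves are parametrized on $[0,1]$. By the Cauchy--Schwarz inequality, $e(x,y)=\min\int_0^1L(\gamma,\dot\gamma)\,dt$, and the minimizers are the optimal routes, traversed with constant $F$. For $x\ne y$ they solve the Euler--Lagrange equation
\[
 \ddot\gamma=\Gamma(\gamma,\dot\gamma),\qquad \Gamma=L_{qq}^{-1}(L_x-L_{qx}q).
\]
The function $\Gamma$ is linear in $Dw(x)$. Its coefficients are smooth in $w(x)$ and $q\ne0$, and positively homogeneous of degree two in $q$. So $\Gamma$ is $C^1$ everywhere and $C^{k-1}$ for $q\ne0$, and $|\Gamma|+|D\Gamma|\le C\mu$ for bounded $q$. By homogeneity, the equation also holds in flight time. The value of $F$ is conserved along solutions, so $|\dot\gamma(t)|$ stays comparable to $|\dot\gamma(0)|$.

\emph{Uniqueness and regularity.} For $|q|\le80/\uv$, write the endpoint of the solution with initial data $(x,q)$ as
\[
 \Phi(x,q)=x+q+\Psi(x,q),\qquad \Psi(x,q)=\int_0^1(1-t)\,\Gamma(\gamma,\dot\gamma)\,dt .
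\]
We have $\Psi(x,0)=0$. By Gronwall's lemma, $|D\Psi|\le C\mu$, which is at most $2^{-k}$ for small $\mu_0$. For $|x-y|\le20$, the contraction principle gives exactly one solution $q^*=q^*(x,y)$ of $\Phi(x,q)=y$ in this ball, and $\frac45|x-y|\le|q^*|\le\frac43|x-y|$. Every minimizer has $|\dot\gamma(0)|\le2T(x,y)\le40/\uv$, so the minimizer is unique.

By the implicit function theorem, $q^*$ is $C^1$ with bounded derivative. For $|x-y|\ge\ell$ it is $C^{k-1}$ with bounded derivatives. The first variation formula reads
\[
 e_x=-L_q(x,q^*),\qquad e_y=L_q(y,\dot\gamma(1)).
\]
This gives the regularity claimed in (b) and (c). The identity $y=\Phi(x,\mathcal H_p(x,-e_x))$ gives~\eqref{eq:twist}. Dividing the first variation formula by $T(x,y)$ shows that $-T_x$ and $T_y$ are the images under $L_q$ of the initial and final velocities in flight time. This completes (a) and (b).

\emph{Computation.} Let $|x-y|\ge\ell$. Let $\Phi_m$ be the approximation of $\Phi$ by an explicit Runge--Kutta method of order $k-1$ with step size $2^{-m}$. For a right-hand side with bounded derivatives up to order $k-1$, such a method has error at most $C2^{-m(k-1)}$ at all grid points~\cite[Sect.~II.3]{HNW}. This applies for $\ell/2\le|q|\le80/\uv$ and $m\ge m_0$, where $m_0$ is a large constant. Replacing $Dw$ by difference quotients with increment $2^{-m(k-1)}$ preserves the bound, so point values of $w$ suffice.

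Starting from $q_{m_0}=y-x$, iterate $q_{m+1}=q_m+y-\Phi_m(x,q_m)$. Then
\[
 |q_{m+1}-q^*|\le2^{-k}|q_m-q^*|+C2^{-m(k-1)} .
\]
By induction, the iterates stay within $|q^*|/4$ of $q^*$, and $|q_m-q^*|\le C2^{-m(k-1)}$. We stop at the first $m\ge m_0$ with $2^{-m}\le h$ and integrate once more. The costs form a geometric series with sum at most $C/h$. We may now assume $h=2^{-m}$.

We have obtained $\dot\gamma$ at all grid points up to an error $Ch^{k-1}$. On each grid interval, interpolate these values at $k-1$ neighboring grid points by a polynomial of degree $k-2$. Since $\dot\gamma$ has bounded derivatives up to order $k-1$, the interpolant is within $Ch^{k-1}$ of $\dot\gamma$, and all its derivatives are bounded on each interval. Integrate it from $x$, and add a linear correction of size at most $Ch^{k-1}$ so that the curve ends at $y$. The resulting route $\xi$ satisfies $|\xi-\gamma|+|\dot\xi-\dot\gamma|\le Ch^{k-1}$. The first variation vanishes at $\gamma$, and hence
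\[
 e(x,y)\le\tfrac12T(\xi)^2\le\int_0^1L(\xi,\dot\xi)\,dt\le e(x,y)+Ch^{2k-2}\le e(x,y)+Ch^k .
\]
As $\dot\xi$ stays away from zero, the integrand has bounded derivatives up to order $k$ on each interval. A composite Gauss rule of order at least $k$ therefore evaluates the integral up to $Ch^k$ in $C/h$ operations. We take $\hat T$ to be the square root of twice its value. Since $T(x,y)\ge\ell/2$, both $T(\xi)$ and $\hat T$ are within $Ch^k$ of $T(x,y)$.
\end{proof}

\end{document}
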